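# Linear inequalities for predictive complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear inequalities between predictive complexities of several binary sequences of length $n$ are studied for the class of bounded mixable loss functions used by Vyugin and V'yugin. The terms may be joint or conditional complexities, with arbitrary fixed interleavings and shifts. For any number of sequences we find all inequalities that hold up to $O(\log n)$ for every loss function of this class. They are the nonnegative combinations of fractional covering inequalities, and they can be recognized in polynomial time. We then fix one loss function and consider terms that read the sequences in a common order without shifts. We find all inequalities that hold on average for computable sources. With sufficiently many sequences, the inequalities valid for individual sequences lie strictly between these two classes. For each loss function we also describe the possible values of all conditional complexities of a tuple, up to constant factors and a logarithmic term.

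## 1 Introduction

An on-line prediction algorithm reads a binary sequence, announces a number $p\in[0,1]$ before each bit $\omega$, and pays $\lambda(\omega,p)$. The predictive complexity $KG(x)$ of Vovk and Watkins [16] bounds from below, up to a constant, the total loss of any such algorithm on $x$. For the logarithmic loss it is a version of Kolmogorov complexity.

For the square loss and its bounded relatives it behaves differently. Vyugin and V'yugin [17] proved that the triangle inequality $KG(x)\le KG(x|y)+KG(y)$ fails by a logarithmic factor. They also showed that the interleaved pair $[y,x]$ can be much easier to predict than $x$, and that the information $KG(x)-KG(x|y)$ is far from symmetric. We ask which laws of information theory remain.

The question has a simple interpretation. Several forecasters watch a collection of time series. Each of them sees some of the series, possibly with delays, and must predict some of those he sees. If certain forecasters can do well, what follows about the others?

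For Kolmogorov complexity the question was studied by Hammer, Romashchenko, Shen and Vereshchagin [4], who showed that the valid linear inequalities are those of Shannon entropy. Already for four strings there are inequalities beyond the basic ones [18], and no finite list generates them all [10]. For predictive complexity, Kalnishkan [6] described linear inequalities between the complexities of one sequence under two loss functions. For the on-line Kolmogorov complexity of [3], Bauwens [1] disproved the chain rule, a phenomenon closely related to Muchnik's paradox [11]. The rule is restored under space bounds [2].

The main result of this paper, Theorem 2, describes all linear inequalities that hold for every loss function of the class considered in [17]. There is only one law: if the work of one forecaster is fractionally covered by forecasters who know no more than he does, then his complexity is at most the weighted sum of theirs (Proposition 3). Thus any finite set of terms has a finite list of generating inequalities. To prove this, we show that every vector obeying the law is approximated, after scaling, by the complexities of an individual tuple under a suitable loss function (Theorem 1).

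Section 4 concerns one fixed loss function and terms with a common reading order. Theorem 3 lists all inequalities that hold on average for computable sources. Some of them fail for individual sequences, so the theorem of [4] has no analogue here. Theorem 4 shows that each loss function also has laws beyond the covering inequalities: the chain rule is almost restored by averaging. So the words "for every loss function" in Theorem 2 are essential. We do not obtain the full list for individual sequences under one fixed loss function.

Section 5 treats nonlinear relations. For each loss function, Theorem 5 describes all relations between conditional complexities up to constant factors and a logarithmic term.

## 2 Predictive complexity

A loss function $\lambda:\{0,1\}\times[0,1]\to[0,\infty)$ is *$\eta$-mixable* if for any predictions $p_s$ and weights $\alpha_s\ge0$ with sum 1 there is a $p$ such that, for both $\omega$,
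$$\lambda(\omega,p)\le-\frac1\eta\ln\sum_s\alpha_se^{-\eta\lambda(\omega,p_s)}. \tag{1}$$
By Jensen's inequality the right-hand side is at most $\sum_s\alpha_s\lambda(\omega,p_s)$.

We call $\lambda$ *admissible* if it meets the requirements of [17]. It is computable (hence continuous) and $\eta$-mixable for some $\eta>0$, and
$$\lambda(0,0)=\lambda(1,1)=0,\qquad \lambda(0,1)=\lambda(1,0)=a,\qquad b=\min_p\max_\omega\lambda(\omega,p)>0,$$
where the minimum is attained at a computable point. Put $\bar a=\max\lambda$.

Let $u$ be a sequence of bits and $y$ an equally long sequence of *signals*, which are binary strings. A *measure of predictive complexity* is a function $L(u|y)$ with values in $[0,\infty]$ that is semicomputable from above, vanishes on empty sequences, and has the following property. For all $u,y$ and each next signal $s$ there is a $p$ with $L(u\omega|ys)\ge L(u|y)+\lambda(\omega,p)$ for both $\omega$. We write $K$ for prefix Kolmogorov complexity.

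**Proposition 1** ([16], [17, Proposition 1]). *There is a measure of predictive complexity $KG$ such that $KG\le L+(\ln2/\eta)K(e)+O(1)$ whenever a program $e$ enumerates from above a measure of predictive complexity $L$.*

A *tuple* $x=(x_1,\dots,x_m)$ consists of $m$ binary sequences of equal length. The *cell* $(j,t)$ holds the $t$-th bit of $x_j$. Prefixes $x^n$ and concatenations are taken componentwise.

A *task* $\tau$ consists of:

- a set $O_\tau\subseteq\{1,\dots,m\}$ of observed sequences;
- a nonempty set $T_\tau\subseteq O_\tau$ of target sequences;
- rational delays $d_\tau(j)\ge0$, $j\in O_\tau$, with distinct fractional parts.

For $j\in O_\tau$ the cell $(j,t)$ is shown at time $t+d_\tau(j)$. The *transcript* of a tuple $x$ of length $n$ lists, in order, the bits shown before time $n+1$. Let $u$ be its subsequence of target bits. Let the signal $y_s$ consist of the other bits shown between the $(s-1)$-st and the $s$-th target bit. We put $KG_\tau(x)=KG(u|y)$.

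Up to $O(1)$, the values $KG(x_1)$, $KG(x_1|x_2)$ and $KG([x_2,x_1])$ of [17] have this form, with delays less than 1. Larger delays produce shifts. A task is *simple* if $d_\tau(j)=j/(m+1)$ for all $j\in O_\tau$.

Initial parts of transcripts are called *nodes*. A node is a *target node* if the next bit belongs to a target sequence. A *strategy* assigns a prediction to every target node and need not be computable. The function $KG_\tau$ is defined on all nodes and does not decrease along a transcript. At each target node $w$ there is a $p$ with
$$KG_\tau(w\omega)\ge KG_\tau(w)+\lambda(\omega,p),\qquad\omega=0,1. \tag{2}$$
These predictions form the *universal strategy* of $\tau$. Its loss on $x$ is at most $KG_\tau(x)$.

Let $S$ be a set of tuples of equal length. Denote by $V_\tau(w,S)$ the least worst-case loss on $S$ after the node $w$, an analogue of Littlestone's optimal mistake bound [8]. It is $0$ on transcripts of elements of $S$, and $-\infty$ on nodes that are not prefixes of such transcripts. At the remaining nodes,
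$$V_\tau(w,S)=\begin{cases}\min_p\max_\omega\bigl(\lambda(\omega,p)+V_\tau(w\omega,S)\bigr)&\text{at target nodes},\\ \max_\omega V_\tau(w\omega,S)&\text{otherwise.}\end{cases} \tag{3}$$
This value does not decrease when $S$ grows.

**Proposition 2.** *Let a program $e$ enumerate a set $S$ of tuples of equal length, and let $v$ be an integer. If some strategy for $\tau$ loses at most $v$ on each element of $S$, then $KG_\tau(x)\le v+O(K(e,v))$ for all $x\in S$.*

The proof is in Section A. Throughout, $n\ge2$, and constants in $O(\cdot)$ may depend on the loss function, the tasks and the coefficients of an inequality.

Given a finite family of tasks and a tuple $x$ of length $n$, put $k_\sigma=\lfloor KG_\sigma(x)\rfloor+1$. The *level set* of $x$ consists of the tuples $z$ of length $n$ with $KG_\sigma(z)<k_\sigma$ for all $\sigma$ in the family. Since $k_\sigma=O(n)$, this set is enumerated by a program of length $O(\log n)$.

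## 3 Covering inequalities

Fix a family $\mathcal T$ of $r$ tasks and an integer $D$ exceeding every delay by at least 1. For $i\in T_\tau$ put
$$g_\tau(i,j)=\lceil d_\tau(i)-d_\tau(j)\rceil\ \text{ if }j\in O_\tau,\qquad g_\tau(i,j)=-D\ \text{ otherwise.}$$
For $j\in O_\tau$, the cell $(j,s)$ is shown before $(i,t)$ exactly when $s<t+g_\tau(i,j)$.

We write $\sigma\preceq_i\tau$ if $i\in T_\sigma\cap T_\tau$ and $g_\sigma(i,j)\le g_\tau(i,j)$ for all $j$. This means that, when predicting $x_i$, the task $\tau$ has seen everything that $\sigma$ has seen. For simple tasks the condition on $g$ says that $O_\sigma\subseteq O_\tau$.

**Proposition 3.** *Let $\beta_\sigma\ge0$ satisfy $\sum_{\sigma\preceq_i\tau}\beta_\sigma\ge1$ for each $i\in T_\tau$. Then for every admissible loss function and all tuples of length $n$,*
$$KG_\tau(x)\le\sum_\sigma\beta_\sigma KG_\sigma(x)+O(\log n). \tag{4}$$

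*Proof.* Before a target cell $(i,t)$, the task $\tau$ has seen all the bits that determine the universal predictions $p_\sigma$ for this cell with $\sigma\preceq_i\tau$. By (1) there is a $p$ with $\lambda(\omega,p)\le\sum_{\sigma\preceq_i\tau}\beta_\sigma\lambda(\omega,p_\sigma)$ for both $\omega$.

On the level set of $x$ this strategy loses at most $\sum_\sigma\beta_\sigma k_\sigma+O(1)$. The last term accounts for cells that $\tau$ shows before time $n+1$ and $\sigma$ shows later. Apply Proposition 2. □

We call (4) a *covering inequality*; see [9] for its counterparts for entropy. Let $\Gamma$ be the cone of vectors $f\in\mathbb R^{\mathcal T}$ that satisfy all covering inequalities with no error term. These include $f(\tau)\le2f(\tau)$, so $f\ge0$. For each $\tau$ the allowed $\beta$ form a rational polyhedron. Hence finitely many rational covering inequalities define $\Gamma$.

By linear programming duality, as in the Bondareva–Shapley theorem [13], $f\in\Gamma$ if and only if there are numbers $w_\tau(i)\ge0$, $i\in T_\tau$, such that
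$$\sum_{i\in T_\tau}w_\tau(i)=f(\tau),\qquad\sum_{i:\,\sigma\preceq_i\tau}w_\tau(i)\le f(\sigma)\quad\text{for all }\sigma,\tau. \tag{5}$$

The next theorem shows that the whole cone is needed.

**Theorem 1.** *For each $f\in\Gamma$ and $\varepsilon>0$ there are an admissible loss function, a number $\gamma>0$ and an infinite tuple $x$ such that, for all $\tau\in\mathcal T$ and all large $n$,*
$$\Bigl|\frac{KG_\tau(x^n)}{\gamma n}-f(\tau)\Bigr|\le\varepsilon .$$

*Proof.* By (5), for each $\tau$ one can design data that cost $f(\tau)$ for $\tau$ and at most $f(\sigma)$ for each $\sigma$. Concatenating such data for all $\tau$ would add the costs, while we need their maximum.

Following Muchnik [11] and Bauwens [1], we propose a candidate, wait until one of its complexities becomes too small, and choose the next candidate according to which complexity it was. The main work is to keep the set of all candidates cheap for all tasks at once.

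By approximation and scaling we may assume that $f\ne0$ and that $f$ and the $w_\tau$ are integer. Fix a small rational $\delta>0$. Choose integers $q\ge(r+1)/\delta$, then $M=(r+1)^{q+1}$, and then $\theta$ so large that $k=q\theta\ge M/\delta$.

Put $N_\tau=kf(\tau)$. Choose a sequence $i_\tau(1),\dots,i_\tau(N_\tau)$ of period $f(\tau)$ in which each $i$ occurs $w_\tau(i)$ times per period.

*Stage 1. Blocks.* A block is a tuple made of *slots* of length $4D+1$, one for each pair $(\tau,c)$ with $1\le c\le N_\tau$. For each $\tau$ the slots come in decreasing order of $c$.

Let $t$ be the central position of the slot $(\tau,c)$, and let $i=i_\tau(c)$. In the *blank block* $B$, this slot has 0 in the cell $(i,t)$ and 1 in all other cells. The block $B(\tau,c)$ is obtained from $B$ by inverting the $m$ cells
$$(j,\ t+g_\tau(i,j)),\qquad j=1,\dots,m.$$
We put $B(\tau,0)=B$.

Every task $\sigma$ observes at least one inverted cell, and it does so within the time span of the slot. The only inverted cell that holds 0 in $B$ is $(i,t)$. From the definition of $g$ we obtain the following property.

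(∗) The first cell at which $\sigma$ distinguishes $B(\tau,c)$ from $B$ is a target cell holding 0 in $B$ if and only if $\sigma\preceq_i\tau$. In particular, this is so for $\sigma=\tau$.

*Stage 2. Lists.* A *list* is a sequence of entries $(\tau_1,c_1),\dots,(\tau_d,c_d)$ with counters $1\le c_s\le N_{\tau_s}$. The *height* of $(\tau,c)$ is $\lfloor c/(\theta f(\tau))\rfloor\in\{0,\dots,q\}$. An entry is *open* if no later entry has greater height.

An *update by $\tau$*, where $f(\tau)>0$, acts as follows. If there is an open entry with task $\tau$, increase its counter by 1 and delete all later entries. Otherwise append $(\tau,1)$.

A *run* is a sequence of updates starting from the empty list. It stops if a counter is about to exceed its bound; we call this an *overflow*.

Consider a list of length $d$ that occurs in a run. Let $c_s^*$ be the largest value that the counter of its $s$-th entry reaches before this entry is deleted or the run ends. If the next update appends an entry, we include it as entry $d+1$, with $c_{d+1}=0$.

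**Lemma 1.** *In any run, open entries have distinct tasks and every list has fewer than $M$ entries. The run is finite, and each of its lists satisfies*
$$\sum_s\frac{c_s^*-c_s}{f(\tau_s)}\le(1+\delta)k. \tag{6}$$

*Proof.* An entry $e$ that is not open never reopens. Indeed, let $e'$ be a later and higher entry. An update that deletes $e'$ and keeps $e$ increases an open entry between them, and that entry is at least as high as $e'$. The rule for appending now shows that open entries have distinct tasks.

Let $M_h$ be the greatest length of a segment of a list in which all heights are at most $h$, so that $M_{-1}=0$. Each proper initial part of a list was itself the current list just before the following entry was appended. So every segment is a final segment of some list of the run. There its entries of height $h$ are open, and hence there are at most $r$ of them. Therefore $M_h\le r+(r+1)M_{h-1}$, which gives $M_q<M$.

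Each update increases the sequence of counters lexicographically. Hence the run is finite.

To prove (6), let $s_1<\dots<s_l$ be the indices with $c_s^*>c_s$. These entries are open or are about to be appended, so $l\le r+1$. Let $h_j$ and $h_j^*$ be the present and the last height of entry $s_j$.

Entry $s_j$ stays open, with height $h_j$, until its next increase, and entry $s_{j+1}$ does not survive that increase. Thus $h_{j+1}^*\le h_j$. The sum in (6) is therefore at most
$$\theta\sum_j(h_j^*+1-h_j)\le\theta(q+r+1)\le(1+\delta)k.\qquad\square$$

The *word* of a list is $B(\tau_1,c_1)\cdots B(\tau_d,c_d)B\cdots B$, with $M$ blocks in all. Let $\ell$ be its length.

*Stage 3. The loss function.* Choose a rational $\mu\in(0,1/4]$ with $\mu k\max f\le\delta/2$ and $2\mu m\ell\le\delta k$. Let $\lambda(\omega,p)=-\ln e_\omega(p)$, where $e_0$ and $e_1$ are linear on both halves of $[0,1]$ and take the following values.

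| $p$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| $e_0(p)$ | $1$ | $1-\mu$ | $1/2$ |
| $e_1(p)$ | $1/2$ | $1-\mu^2$ | $1$ |

Both functions are concave, so (1) holds with $\eta=1$ and $p=\sum_s\alpha_sp_s$. Also $a=\ln2$, and $b>0$ is attained at the rational point where $e_0=e_1$. Thus $\lambda$ is admissible.

We have $\lambda(0,1/2)\le\mu+\mu^2$ and $\lambda(1,1/2)\le2\mu^2$. Comparing $p$ with $(1-\delta)/2$ shows that every $p$ satisfies
$$\lambda(1,p)\ge\delta/2\qquad\text{or}\qquad\lambda(0,p)\ge(1-\delta)\mu. \tag{7}$$
The prediction $1/2$ acts like the answer "I don't know" in the model of [7].

*Stage 4. Enumeration.* Put $\nu=(1-\delta)\mu k$. For a tuple $u$ of length $j\ell$ we enumerate a set $S_u$, starting from the empty list. Put the word $z$ of the current list into $S_u$, and wait until the enumeration of $KG$ reveals a task $\tau$ with
$$KG_\tau(uz)<(j+1)\nu f(\tau).$$
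We then say that $\tau$ *rejects* $z$. Update the list by $\tau$ and repeat, stopping in case of overflow. A task with $f(\tau)=0$ never rejects.

**Lemma 2.** *If $KG_\tau(u)\ge j\nu f(\tau)$ for all $\tau$, then some $z\in S_u$ satisfies $KG_\tau(uz)\ge(j+1)\nu f(\tau)$ for all $\tau$.*

*Proof.* Otherwise the run ends with an overflow, say of the $s$-th entry, whose task is $\tau$. Consider the rejections that created this entry, increased its counter and caused the overflow. They give words $z_0,\dots,z_{N_\tau}$, all rejected by $\tau$. These words share their first $s-1$ blocks, and the $s$-th block of $z_c$ is $B(\tau,c)$.

For $c\ge1$, by (∗), the $\tau$-transcripts of $uz_0$ and $uz_c$ part at a target node, the first with 0 and the second with 1. These $N_\tau$ nodes are distinct and extend the transcript of $u$. Let $p_c$ be the universal predictions at them.

By (2), the rejection of $z_c$ gives $\lambda(1,p_c)<\nu f(\tau)\le\delta/2$. By (7), $\lambda(0,p_c)\ge(1-\delta)\mu$. Summing along $uz_0$, we get
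$$KG_\tau(uz_0)\ge j\nu f(\tau)+N_\tau(1-\delta)\mu=(j+1)\nu f(\tau).$$
This contradicts the rejection of $z_0$. □

Fix a task $\sigma$. A *fork* is a node at which the $\sigma$-transcripts of two tuples $uz,uz'$ with $z,z'\in S_u$ part. The *cautious strategy* predicts $1/2$ at forks. Elsewhere it predicts the only possible bit and loses nothing.

**Lemma 3.** *For every $u$ and $z\in S_u$, the $\sigma$-transcript of $uz$ determines $z$ given $u$. The loss of the cautious strategy on it is at most $\mu k\bigl((1+2\delta)f(\sigma)+2\delta\bigr)$.*

*Proof.* Every task distinguishes two different blocks within the first slot where they differ. This proves the first assertion.

Let $z$ be the word of a list of length $d$. We count the forks on its transcript that are target nodes followed by 0.

Let $z'\in S_u$ first differ from $z$ in block $s$. A blank block marks the end of a list, so $s\le d+1$. By lexicographic growth, the lists that begin with the given $s-1$ entries occur consecutively in the run. The first of them has length $s-1$, and in all the others the $s$-th place is held by one and the same entry. Thus the $s$-th block of $z'$ is $B(\tau_s,c)$ with $0\le c\le c_s^*$.

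All values $c<c_s$ produce the same fork, in the slot $(\tau_s,c_s)$. A value $c>c_s$ produces one fork in the earlier slot $(\tau_s,c)$, where $z$ agrees with the blank block. By (∗), this fork is counted only if $\sigma\preceq_i\tau_s$ for $i=i_{\tau_s}(c)$. By (5), this happens for at most $f(\sigma)$ of any $f(\tau_s)$ consecutive values of $c$. So block $s$ contributes at most
$$\Bigl(\frac{c_s^*-c_s}{f(\tau_s)}+1\Bigr)f(\sigma)+1. \tag{8}$$

By (6) and $M\le\delta k$, the total is at most $k(1+2\delta)f(\sigma)+\delta k$. The loss is at most $\mu$ times this number plus $2\mu^2m\ell$, and $2\mu^2m\ell\le\mu\delta k$. □

By Lemma 2 there is an infinite tuple $x=z_1z_2\cdots$ with $z_{j+1}\in S_{z_1\cdots z_j}$ and $KG_\tau(x^{j\ell})\ge j\nu f(\tau)$ for all $j$ and $\tau$.

The set of all tuples $z_1'\cdots z_j'$ with $z'_{s+1}\in S_{z_1'\cdots z_s'}$ for $0\le s<j$ is enumerable given $j$. On this set each task can identify the words one after another and apply the corresponding cautious strategies. Lemma 3 and Proposition 2 give
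$$(1-\delta)f(\sigma)\le\frac{KG_\sigma(x^{j\ell})}{j\mu k}\le(1+2\delta)f(\sigma)+2\delta+O\Bigl(\frac{\log j}{j}\Bigr).$$
Take $\gamma=\mu k/\ell$, with $\delta$ chosen small enough at the start. Other lengths are handled by monotonicity in $n$. □

We can now describe all linear laws of the class.

**Theorem 2.** *For any finite family of tasks and real coefficients $c_\tau$, the following are equivalent.*

- *(a) For every admissible loss function, $\sum_\tau c_\tau KG_\tau(x)\ge-O(\log n)$ for all tuples $x$ of length $n$.*
- *(b) The same holds with $o(n)$ in place of $O(\log n)$.*
- *(c) The inequality is a nonnegative combination of covering inequalities.*

*For rational coefficients this can be decided in time polynomial in the length of the description of the inequality.*

*Proof.* Proposition 3 gives (c)⇒(a), and (a)⇒(b) is clear. If (c) fails, then by Farkas' lemma some $f\in\Gamma$ has $\sum c_\tau f(\tau)<0$. Theorem 1 with a small $\varepsilon$ then refutes (b).

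For the last assertion, let $\mathcal T$ consist of the tasks that occur in the inequality. Minimize $\sum c_\tau f(\tau)$ subject to (5), $w\ge0$ and $f\le1$. This linear program has polynomial size, and (c) holds exactly when its value is 0. □

For example, consider two sequences $x,y$ and the quantities of [17]. All laws common to the class are generated by
$$0\le KG(x|y)\le\min\{KG(x),\,KG([y,x]),\,KG([x,y])\},\qquad KG([y,x])\le KG(y)+KG(x|y),$$
and their images under the exchange of $x$ and $y$.

For a second example, write $KG[I]$ for the complexity of the simple task with $T=O=I$. The laws for these joint complexities are generated by the inequalities $KG[I]\le\sum_{J\subseteq I}\beta_JKG[J]$, where $\beta$ is a fractional cover of $I$. The inequality
$$KG[123]+KG[234]\le KG[12]+KG[23]+KG[34] \tag{9}$$
is not a law, although its analogue for Kolmogorov complexity is true. Indeed, the vector $f(I)=\max(|I\cap\{1,3\}|,|I\cap\{2,4\}|)$ belongs to $\Gamma$ and turns (9) into $4\le3$.

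The loss function in the proof of Theorem 1 treats the two outcomes differently. For simple tasks this can be avoided.

**Proposition 4.** *For simple tasks, Theorems 1 and 2 remain true if only loss functions with $\lambda(1,p)=\lambda(0,1-p)$ are allowed.*

*Proof.* Replace $1-\mu^2$ by $1-\mu$ in the table. Then (7) still holds, but every fork at a target node now costs up to $\mu+\mu^2$.

We change the blocks. The blank block consists of zeros. For each $\tau$ it has a header, then slots of length 1 for $c=N_\tau,\dots,1$, and then a trailer. The header and the trailer have length $O(\log k)$. The slots are divided into groups of $\lceil\sqrt k\rceil$, the last group possibly shorter, and each group is followed by a check position.

The block $B(\tau,c)$ differs from the blank block as follows:

- the sequences outside $O_\tau$ carry $c$ in binary in the header;
- the sequence $i_\tau(c)$ has 1 in slot $c$;
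- all sequences have 1 at the next check position and carry $c$ in binary in the trailer.

The task $\tau$ first sees a difference in slot $c$, so Lemma 2 is unchanged.

In Lemma 3, a task with $O_\sigma\not\subseteq O_{\tau_s}$ identifies block $s$ from its header. Any other task meets target forks only in the slots $c\in(c_s,c_s^*]$ counted before, in the group containing $c_s$, at check positions and in the trailer. So (8) bounds the number of all target forks if its last term is replaced by $O(\sqrt k)$. Since $M$ does not depend on $\theta$, these terms sum to at most $\delta k$ for large $\theta$. □

## 4 A fixed loss function

In this section $\lambda$ is any fixed admissible loss function, and all tasks are simple. Put
$$H(p)=\min_{p'}\bigl(p\lambda(1,p')+(1-p)\lambda(0,p')\bigr).$$
Then $H(p)\ge b\min(p,1-p)$. A *source* is a computable probability distribution on infinite tuples.

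**Theorem 3.** *The inequality $\sum_\tau c_\tau\,\mathbf E\,KG_\tau(x^n)\ge-o(n)$ between simple tasks holds for every source if and only if*
$$\sum\{c_\tau:\ i\in T_\tau,\ O_\tau\in\mathcal D\}\ge0 \tag{10}$$
*for every $i$ and every family $\mathcal D$ of subsets of $\{1,\dots,m\}$ that is closed under taking subsets.*

*Proof.* For $i\in O$, let $G(i,O)$ be the least expected loss on the first $n$ bits of $x_i$ when the sequences in $O$ are observed. Then
$$\mathbf E\,KG_\tau(x^n)=\sum_{i\in T_\tau}G(i,O_\tau)+O(1).$$
The part $\ge$ follows from (2). For the part $\le$, apply Proposition 1 to a computable strategy that at each target node $w$ minimizes $P(w0)\lambda(0,p)+P(w1)\lambda(1,p)$ to within $4^{-|w|}$. Here $P$ is the distribution of the transcript.

The function $G(i,\cdot)$ is nonnegative and nonincreasing. On the sets containing $i$ it is therefore a nonnegative combination of indicators of families $\mathcal D$. So (10) is sufficient.

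For necessity we combine the expanding property of [17] with the secret sharing scheme of [5]. Let $D_1,\dots,D_s$ be the members of $\mathcal D$ that contain $i$. We may assume $s\ge1$. The source repeats the following period independently.

Choose independent uniform strings $R_1,\dots,R_s\in\{0,1\}^k$. For each $l$ take a field of length $2^k$, in which every sequence outside $D_l$ has a single 1 at the position numbered $R_l$. Then let $x_i$ spell $R_1\oplus\dots\oplus R_s$. All other bits are 0.

Predicting 0 in the long fields costs at most $as$ per sequence. An observer with $i\in O\in\mathcal D$ misses some $R_l$, so the last $k$ bits of $x_i$ are uniform for him. An observer with $O\notin\mathcal D$ sees every $R_l$. Hence the expected value of the linear form per period is $kH(1/2)$ times the sum in (10), plus a term bounded independently of $k$. If that sum is negative, a large $k$ refutes the inequality. □

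For joint complexities, the cone generated by sources thus consists of the vectors $f(I)=\sum_{i\in I}G(i,I)$ with nonnegative nonincreasing shares $G(i,\cdot)$. Such shares form a population monotonic allocation scheme in the sense of Sprumont [14]. Inequality (9) comes from that theory [12], and it satisfies (10). So it holds on average for every source and every admissible loss function, although it is not a law for individual sequences.

From now on in this section all sequences are observed, and $KG_T$ denotes the complexity of the task with target set $T$. Put
$$a_\omega=\min\{\lambda(\omega,p):\lambda(1-\omega,p)=0\}\ge b.$$
By compactness, for each $\nu<a_\omega$ there is a $\zeta>0$ such that every $p$ satisfies
$$\lambda(\omega,p)\ge\nu\qquad\text{or}\qquad\lambda(1-\omega,p)\ge\zeta. \tag{11}$$

The chain rule $KG_{\{1\}}+KG_{\{2\}}\le KG_{\{1,2\}}$ satisfies (10). An adaptation of Bauwens' argument [1] shows that it fails for individual sequences under each admissible loss function.

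**Proposition 5.** *For every rational $\nu\in(0,a_0)$ there are an integer $\ell$ and an infinite pair $x$ such that*
$$KG_{\{1\}}(x^{j\ell})\ge j\nu,\qquad KG_{\{2\}}(x^{j\ell})\ge j\nu,\qquad KG_{\{1,2\}}(x^{j\ell})\le ja_0+O(\log j).$$

*Proof.* Take $\zeta$ from (11) with $\omega=0$, an integer $N\ge\nu/\zeta$, and $\ell=2N+1$. We use the scheme of Stage 4 with the tasks $\{1\},\{2\}$, the threshold $(j+1)\nu$, and the following candidates of length $\ell$. The word $z_1$ is zero. If $\{i\}$ rejects $z_t$ and $t<\ell$, then $z_{t+1}$ is $z_t$ with the cell $(i,t)$ set to 1.

Suppose that $u$ satisfies the lower bounds for $j$ and that all $\ell$ candidates are rejected. One task rejects at least $N+1$ of them. The last of these parts from each of the others at a separate target node, taking 1 where the other takes 0. At each such node the universal prediction has $\lambda(0,p)<\nu$, and hence $\lambda(1,p)\ge\zeta$. So the last word costs at least $N\zeta\ge\nu$ and cannot have been rejected. This proves the lower bounds by induction.

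For the upper bound, follow the last enumerated candidate. Predict its zeros by 0 and its ones by the prediction attaining $a_0$. After the first disagreement predict 0. The loss is at most $a_0$ per word, and Proposition 2 applies. □

The factor 2 by which the chain rule fails here disappears after averaging.

**Theorem 4.** *For every admissible loss function and $\varepsilon>0$, the following holds for all sufficiently large $r$. Let $m=2r$, $A=\{1,\dots,r\}$ and $A'=\{r+1,\dots,2r\}$. Then for all tuples of length $n$,*
$$KG_A(x)+KG_{A'}(x)\le\frac{1+\varepsilon}{r}\sum_{i\in A,\ j\in A'}KG_{\{i,j\}}(x)+O(\log n). \tag{12}$$
*For $\varepsilon<1$ this is not a nonnegative combination of covering inequalities.*

*Proof.* The vector $f(T)=\max(|T\cap A|,|T\cap A'|)$ lies in $\Gamma$ and turns (12) into $2r\le(1+\varepsilon)r$. This gives the last assertion.

We prove (12) with $10\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. A rational $\delta\in(0,1)$ will be chosen later, and we assume $\delta r\ge1$. All tasks have the same transcript, which we identify with the tuple.

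Let $\sigma=\{i,j\}$ range over the pairs in (12), and let $\operatorname{av}$ denote the average over them. Let $S$ be the level set of $x$ for these tasks, and put $U=\operatorname{av}k_\sigma\ge1$. Enumerate $S$ one element at a time. Let $S_z$ be the part enumerated up to and including $z$.

For $z\in S$ and an interval $I$ of transcript positions, let $\Delta_\sigma(I)\ge0$ be the decrease of $V_\sigma(\cdot,S_z)$ along $z$ over $I$. It is additive in $I$, and its total is at most $k_\sigma$.

An *$A$-marking* is a partition of the positions into intervals $I$, together with integers $y_i(I)\ge0$, $i\in A$, such that $\sum_iy_i(I)\le\delta r$ for each $I$. Let $\rho_A(z)$ be the maximum over all $A$-markings of
$$\sum_I\Bigl(\operatorname{av}\min\bigl(\Delta_\sigma(I),\,\bar a\,y_i(I)\bigr)-\bar a\delta^2\Bigr).$$
Define $\rho_{A'}(z)$ in the same way. These numbers are computable once $z$ has been enumerated.

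**Lemma 4.** *For all $z\in S$ we have $\rho_A(z)+\rho_{A'}(z)\le U$.*

*Proof.* Take optimal markings $(I,y)$ and $(I',y')$, and fix $\sigma$. Choose numbers $0\le\alpha(s)\le\Delta_\sigma(\{s\})$ whose sum over each $I$ equals $\min(\Delta_\sigma(I),\bar ay_i(I))$. Choose $\alpha'(s)$ likewise for the second marking. Then
$$\alpha(s)+\alpha'(s)\le\Delta_\sigma(\{s\})+\min(\alpha(s),\alpha'(s)).$$

The sum of the last term over $I\cap I'$ is at most $\bar a\min(y_i(I),y'_j(I'))$. Since these numbers are integers, this is at most $\bar a\,y_i(I)y'_j(I')$, whose average is at most $\bar a\delta^2$. The number of intersecting pairs $I,I'$ does not exceed the total number of intervals in the two markings. Summation gives the claim. □

**Lemma 5.** *For suitable $\delta$ and all large $r$, both depending only on $\lambda$ and $\varepsilon$, the following holds. If the set $Z=\{z\in S:\rho_A(z)<\rho\}$ is nonempty, then some strategy for the task $A$ loses at most $r(\rho+5\varepsilon U)$ on each element of $Z$.*

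*Proof.* Let $V$ be the value of $V_A(\cdot,Z)$ at the empty node. The strategy of Proposition 3 with $\beta_\sigma=1/r$ shows that $V\le rU$.

Apply the minimax theorem to (3) at each target node; the required convexity follows from (1). At other nodes choose a child of maximal value. This gives a distribution on $Z$ with
$$V=\mathbf E\sum_wH(p_w).$$
The sum is over the target nodes of $A$ on the random $z$, and $p_w$ is the conditional probability of 1 at $w$.

Fix a small $\pi_0\in(0,1/2]$. Call a target bit *surprising* if its conditional probability is at most $1-\pi_0$. Define the *reduced loss* to be $\lambda$ on surprising bits and $\varepsilon\lambda$ on the others.

We choose $\pi_0$, depending on $\lambda$ and $\varepsilon$, so that every prediction at $w$ has expected reduced loss at least $(1-\varepsilon)H(p_w)$. By symmetry, only the case $p_w<\pi_0$ needs checking. Here $H(p_w)\le a_1p_w$. By (11) with $\omega=1$ and $\nu=(1-\varepsilon)a_1$, the expected reduced loss is at least $\min((1-\varepsilon)a_1p_w,\ \varepsilon\zeta/2)$. This suffices if $a_1\pi_0\le\varepsilon\zeta/2$.

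Cut $z$ after every $\lfloor\delta r\rfloor$-th surprising bit. This gives intervals $I_1,\dots,I_N$. Let $y_i(I)$ be the number of surprising bits of sequence $i$ in $I$. We obtain an $A$-marking.

The probability of a surprise at $w$ is at most $\min(p_w,1-p_w)/\pi_0\le H(p_w)/(b\pi_0)$. Hence
$$\mathbf EN\le CU/\delta,\qquad C=1+2/(b\pi_0).$$

Let $w_l$ be the prefix of $z$ preceding $I_l$, and put
$$\xi_l=\lfloor\delta^{-2}\operatorname{av}V_\sigma(w_l,S_z)\rfloor.$$
The sequence $\xi=(\xi_1,\dots,\xi_N)$ is nonincreasing and lies in $[0,U/\delta^2]$. It can be written with at most $U/\delta^2+N+1$ letters "decrease", "output" and "stop". So its Shannon entropy is at most $C'U/\delta^2$, where $C'$ depends only on $C$.

For each $\sigma$ we define a strategy that knows $\xi$. At $w_l$ it finds the last stage $S^*$ of the enumeration of $S$ with $\operatorname{av}V_\sigma(w_l,S^*)<\delta^2(\xi_l+1)$. Throughout $I_l$ it uses the optimal predictions for $V_\sigma(\cdot,S^*)$. The cuts are recognized on-line, so each prediction depends only on $\xi$ and the current node.

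We have $S^*\supseteq S_z$. By (3) and monotonicity in the set, the loss of this strategy in $I_l$ is at most $\Delta_\sigma(I_l)+e_\sigma$, where
$$e_\sigma=V_\sigma(w_l,S^*)-V_\sigma(w_l,S_z)\ge0,\qquad\operatorname{av}e_\sigma\le\delta^2.$$
Its reduced loss on sequence $i$ in $I_l$ is therefore at most
$$\min\bigl(\Delta_\sigma(I_l),\bar ay_i(I_l)\bigr)+\varepsilon\Delta_\sigma(I_l)+2e_\sigma.$$
Let $R_\sigma$ be its total reduced loss on sequence $i$. Since $\rho_A(z)<\rho$,
$$\mathbf E\operatorname{av}R_\sigma\le\rho+\varepsilon U+(\bar a+2)C\delta U. \tag{13}$$

On the other hand, knowledge of $\xi$ is of little help. Let $p'_w$ be the probability of 1 given $w$ and $\xi$. For any function $0\le h\le\bar a$ of the next bit,
$$\mathbf E_{p'_w}h\ge(1-\varepsilon)\mathbf E_{p_w}h-\frac{\bar a}{\varepsilon}\,\mathrm{KL}(p'_w\|p_w).$$
This follows from the variational inequality $-t\,\mathbf E_{p'}h\le\mathrm{KL}(p'\|p)+\ln\mathbf E_pe^{-th}$ with $t=\varepsilon/\bar a$, together with $e^{-s}\le1-s+s^2$ for $s\ge0$.

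The expected sum of these divergences over all nodes of $z$ is the mutual information of $\xi$ and $z$. It is at most $C'U/\delta^2$. So for each $j\in A'$,
$$\sum_{i\in A}\mathbf ER_{\{i,j\}}\ge(1-\varepsilon)^2V-\frac{\bar aC'U}{\varepsilon\delta^2}.$$
Average over $j$, divide by $r$, and use (13) and $V\le rU$. We obtain
$$\frac Vr\le\rho+U\Bigl(3\varepsilon+(\bar a+2)C\delta+\frac{\bar aC'}{\varepsilon\delta^2r}\Bigr).$$
Choose $\delta$ and then $r$ so that each of the last two terms in the brackets is at most $\varepsilon$. □

Take $\rho=\lfloor\rho_A(x)\rfloor+1$. The set $Z$ contains $x$ and is enumerated by a program of length $O(\log n)$. By Proposition 2,
$$KG_A(x)\le r\bigl(\rho_A(x)+5\varepsilon U\bigr)+O(\log n).$$
Add the same bound for $A'$ and apply Lemma 4. Since $rU=\frac1r\sum_\sigma k_\sigma$, the theorem follows. □

## 5 Relations up to a constant factor

Fix an admissible loss function and $m$. For $i\notin J$, let $KG(x_i|x_J)$ be the complexity of the task with target $i$ and observed set $J\cup\{i\}$, where all delays are less than 1 and that of $x_i$ is the greatest. The *profile* of a tuple of length $n$ is the function
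$$\kappa(i|J)=KG(x_i|x_J)+\log n.$$

Put $\phi(k)=k\log(2+n/k)$. For a positive function $\kappa$ define
$$\hat\kappa(i|J)=\max_{X,Y,Z}\ \min\Bigl\{\min_{j\in Y}\kappa(j|X),\ \min_{j\in Z}\phi\bigl(\kappa(j|X\cup Y)\bigr)\Bigr\}.$$
The maximum is over partitions $\{1,\dots,m\}=X\cup Y\cup Z$ with $J\subseteq X$ and $i\in Y$. The sets $X$ and $Z$ may be empty, and an empty minimum is $+\infty$.

Call $\kappa$ *$C$-consistent* if, for all $i$ and $J\subseteq J'$ with $i\notin J'$,
$$\log n\le\kappa(i|J)\le Cn,\qquad\kappa(i|J')\le C\kappa(i|J),\qquad\kappa(i|J)\le C\hat\kappa(i|J). \tag{14}$$

**Theorem 5.** *There is a $C$ such that all profiles are $C$-consistent. Conversely, for each $C$ there is a $C'$, independent of $n$, such that every $C$-consistent function is within a factor $C'$ of the profile of a tuple of length $n$.*

*Proof.* The first two conditions in (14) follow from Propositions 1 and 3. To prove the third, put $k=\hat\kappa(i|J)\ge\log n$ and build two sets.

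Start with $W=J\cup\{i\}$, and add an index $j\notin W$ whenever $\phi(\kappa(j|W))\le k$. When this process ends, start with $X=J$, and add an index $j\in W\setminus X$ whenever $\kappa(j|X)\le k$. The index $i$ is eventually added to $X$. Otherwise the partition into $X$, $W\setminus X$ and the complement of $W$ would give $\hat\kappa(i|J)>k$.

Each universal strategy yields a guessing rule: given its prediction $p$, guess a bit $\omega$ with $\lambda(1-\omega,p)\ge b$. On the level set of $x$, the rule for $(j|J')$ errs at most $\kappa(j|J')/b$ times. An *expert* is a choice of sets of error positions, within these bounds, for the rules used in building $W$. There are $2^{O(k)}$ experts.

After round $t$, the correct expert recovers the $t$-th bits of all sequences in $W$ from $x_J$ and $x_i$. During round $t$, he applies the rules used in building $X$ in order, feeding each guess to the later rules, until he obtains a guess for $x_i$. If this guess is wrong, then one of these rules errs in round $t$ on the true data. So his loss is at most $amk/b$.

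Vovk's aggregating algorithm [15] loses at most $\eta^{-1}\ln N$ more than the best of $N$ experts. It therefore loses $O(k)$ on the level set, and Proposition 2 gives $\kappa(i|J)=O(k)$.

For the converse we may assume that $n$ is large. Reserve for each pair $(i,J)$ a section consisting of two halves of length $n'=\lfloor n/(m2^m)\rfloor$. Let $X,Y,Z$ attain $\hat\kappa(i|J)$. Put $k=\lfloor c\,\kappa(i|J)\rfloor$, where $c\le1$ is a positive constant so small that $k\le n'$.

If $Z\ne\emptyset$, put $s=\min_{j\in Z}\kappa(j|X\cup Y)$. The bound $\binom{n'}{l}\ge(n'/l)^l$ with $l=\lfloor\min(s,n'/2)\rfloor$ shows that there are $2^{\Omega(\phi(s))}$ words of length $n'$ with at most $s$ ones. Also $\phi(s)\ge\kappa(i|J)/C$. So for small $c$ we can computably encode each $R\in\{0,1\}^k$ by a different such word.

In the first half of the section all sequences in $Z$ carry the code of $R$. In the second half all sequences in $Y$ carry $R$. All other bits are 0. Fill the sections in order. The task $(i|J)$ sees only zeros in the first half of its section, whatever $R$ is. We can thus choose $R$ bit by bit so that its universal strategy loses at least $b$ on each bit. This gives $KG(x_i|x_J)\ge bk$.

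Now consider any task $(j|J')$ on this section.

- If $j\in X$, it loses nothing.
- If $j\in Z$ and $J'$ meets $Z$, it copies and loses nothing. If $j\in Z$ and $J'\subseteq X\cup Y$, predicting zeros costs at most $as\le aC\kappa(j|J')$.
- If $j\in Y$ and $J'$ meets $Y\cup Z$, it copies or decodes $R$ and loses nothing. If $j\in Y$ and $J'\subseteq X$, predicting zeros costs at most $ak\le aC\kappa(j|X)\le aC^2\kappa(j|J')$.

The number of sections is constant, and these strategies are computable from $O(\log n)$ bits. Proposition 1 gives $KG(x_j|x_{J'})=O(\kappa(j|J'))$. □

For two sequences $x,y$, Theorem 5 gives
$$\kappa(x)=O\Bigl(\kappa(x|y)+\kappa(y)+\kappa(y|x)\log\bigl(2+\tfrac{n}{\kappa(y|x)}\bigr)\Bigr).$$
Up to constant factors, this relation, its mirror image and the first two conditions in (14) are the only restrictions. The logarithmic factor of [17] is therefore needed only on the conditional complexity $KG(y|x)$, and not on all of $KG(y)$.

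## A Proof of Proposition 2

Put $L(w)=v-V_\tau(w,S)$. By (3), the value $V_\tau(w,S')$ is computable from a finite set $S'$, and it does not decrease as $S'$ grows. So $L$ is semicomputable from above given $e$ and $v$. By assumption it is nonnegative at the empty node.

By (3) again, $L$ does not decrease along a transcript. At a target node it satisfies $L(w\omega)\ge L(w)+\lambda(\omega,p)$, where $p$ is the minimizing prediction. Off the tree of transcripts it equals $+\infty$.

A sequence of outcomes, together with signals of the lengths prescribed by $\tau$, determines a node ending with a target bit. Assign to such a pair the value of $L$ at this node. Assign $0$ to the empty pair and $+\infty$ to all other pairs. This defines a measure of predictive complexity. Its value on the pair corresponding to $x\in S$ is at most $v$, because $V_\tau\ge0$ on the prefixes of the transcript of $x$. Proposition 1 completes the proof. □

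## References

[1] B. Bauwens, Asymmetry of the Kolmogorov complexity of online predicting odd and even bits, Proc. STACS 2014; arXiv:1307.4007.

[2] B. Bauwens, M. Marchenko, Space-bounded online Kolmogorov complexity is additive, arXiv:2502.02777, 2025.

[3] A. Chernov, A. Shen, N. Vereshchagin, V. Vovk, On-line probability, complexity and randomness, Proc. ALT 2008, 138–153.

[4] D. Hammer, A. Romashchenko, A. Shen, N. Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity, J. Comput. System Sci. 60 (2000) 442–464.

[5] M. Ito, A. Saito, T. Nishizeki, Secret sharing scheme realizing general access structure, Proc. IEEE Globecom 1987, 99–102.

[6] Y. Kalnishkan, General linear relations among different types of predictive complexity, Proc. ALT 1999, 323–334.

[7] L. Li, M. Littman, T. Walsh, Knows what it knows: a framework for self-aware learning, Proc. ICML 2008, 568–575.

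[8] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2 (1988) 285–318.

[9] M. Madiman, P. Tetali, Information inequalities for joint distributions, with interpretations and applications, IEEE Trans. Inform. Theory 56 (2010) 2699–2713.

[10] F. Matúš, Infinitely many information inequalities, Proc. IEEE ISIT 2007, 41–44.

[11] An. A. Muchnik, Algorithmic randomness and splitting of supermartingales, Problems Inform. Transmission 45 (2009) 54–64.

[12] H. Norde, H. Reijnierse, A dual description of the class of games with a population monotonic allocation scheme, Games Econom. Behav. 41 (2002) 322–343.

[13] L. S. Shapley, On balanced sets and cores, Naval Res. Logist. Quart. 14 (1967) 453–460.

[14] Y. Sprumont, Population monotonic allocation schemes for cooperative games with transferable utility, Games Econom. Behav. 2 (1990) 378–394.

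[15] V. Vovk, Aggregating strategies, Proc. COLT 1990, 371–383.

[16] V. Vovk, C. Watkins, Universal portfolio selection, Proc. COLT 1998, 12–23.

[17] M. V. Vyugin, V. V. V'yugin, Predictive complexity and information, J. Comput. System Sci. 70 (2005) 539–554.

[18] Z. Zhang, R. W. Yeung, On characterization of entropy function via information inequalities, IEEE Trans. Inform. Theory 44 (1998) 1440–1452.
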